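# Online Load Balancing with a Sample: A Square-Root Law and Adversarial Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online makespan minimization on $m$ unrelated machines when a random $p$-fraction of the jobs is revealed in advance. An adversary may rewrite $k$ of the revealed jobs, and it then chooses the order of the remaining ones. We show that the optimal competitive ratio is
$$\min\Big\{\log m,\ \sqrt{(\log m)/p}+\log(k+1)\Big\}$$
up to a factor of $O((\log\log m)^{3/2})$. For set cover, facility location and Steiner tree, the ratio is known to depend only logarithmically on $k/p$. Load balancing behaves differently: the dependence on $1/p$ is polynomial, while corruptions cost only an additive logarithm. Our algorithm runs in expected polynomial time and knows neither $k$ nor the optimal makespan.

## 1 Introduction

An online algorithm that has seen a random part of its input can often escape worst-case lower bounds. In the *online algorithms with a sample* (OAS) model [KNR20], a random $p$-fraction of an adversarial input is shown to the algorithm, and the rest arrives in adversarial order. Argue, Frieze, Gupta and Seiler [AFGS22] studied three minimization problems in this model: Steiner tree, facility location and load balancing.

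Hebbar, Kumar, Levin, Naor and Panigrahi [HKLNP26] recently introduced the *$(p,k)$-robust* variant, where an adversary also edits $k$ of the sampled requests. They gave tight bounds for Steiner tree, facility location and several covering problems. The answers share one form: the dependence of the worst-case ratio on the input length turns into a dependence on $k/p$.

Load balancing is not among these problems, and it has an extra difficulty. When costs add up, an atypical part of the sample is charged in proportion to its probability. The makespan is a maximum, and among $m$ machines there will be some for which the sample is very misleading. *How much is a sample worth for load balancing, and how much of that survives corruption?*

### 1.1 Our Results

**Nearly tight bounds.** Without a sample the optimal ratio is $\Theta(\log m)$ [ANR95, AAFPW97]. A sample of constant rate reduces this to about its square root, even on unrelated machines.

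**Theorem 1.1 (Robust Load Balancing).** *Load balancing on unrelated machines in the $(p,k)$-robust OAS model has a randomized algorithm with competitive ratio*
$$O\Big(\min\Big\{\log m,\ \sqrt{(\log m)/p}\,(\log\log m)^{3/2}+\log(k+1)\Big\}\Big).$$
*The algorithm runs in expected polynomial time and knows neither $k$ nor the optimum. The arrival order may depend on the sample and on all of the algorithm's coins.*

To our knowledge, no ratio $O(\log^{1-c}m)$ with $c>0$ was known for jobs of unrestricted size in this model, even for $p=1/2$, $k=0$ and restricted assignment. The bound is nearly optimal.

**Theorem 1.2 (Lower Bound).** *Every randomized algorithm in the $(p,k)$-robust OAS model has competitive ratio*
$$\Omega\Big(\min\Big\{\sqrt{(\log m)/p},\ \tfrac{\log m}{\log\log m}\Big\}+\min\{\log(k+1),\log m\}\Big).$$

The two bounds are within $O((\log\log m)^{3/2})$ of each other for all $p\le 1/2$ and all $k$. We do not close this gap.

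**Adversarial robustness.** The parameters $p$ and $k$ do not enter through $k/p$. Our guarantee is unchanged, up to a constant, by as many as $2^{\sqrt{(\log m)/p}}$ corruptions.

Theorem 1.1 also gives a single-sample prophet inequality.

**Corollary 1.3.** *Suppose the jobs are drawn independently from unknown distributions $D_1,\dots,D_n$ and arrive, with their indices, in adversarial order. One sample from each $D_t$ suffices for expected makespan $O(\sqrt{\log m}\,(\log\log m)^{3/2})\cdot\mathbb E[\mathrm{OPT}]$.*

**Notation.** We assume $p\le 1/2$. Logarithms are base 2, $\ln$ is the natural logarithm, and $z_+=\max\{z,0\}$.

### 1.2 Techniques and Overview

**Three phases.** Like the set cover algorithm of [HKLNP26], ours has a learned phase, a capped worst-case phase and a backup. Each job first proposes to a machine chosen with the help of the sample. Machines accept load up to about $\theta/p$, so each overflows with probability about $e^{-\theta}$. Refused jobs go to a greedy algorithm, which handles such a sparse input with load about $(\log m)/\theta$. Balancing the two terms gives the square root.

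**Making refusals rare for every job.** It is not enough that each machine rarely overflows. A job with many options is drawn to machines that look idle, and these may be exactly the ones on which the sample is misleading. We therefore let each job compute its proposal from its own random half of the sample. Given one half, the load from other jobs still depends on fresh randomness. This yields the *sparsity lemma*: every fixed set of jobs contains few refused jobs.

**Greedy on a sparse input.** We divide the options into about $(\log m)/\log K$ levels so that competition within a level has degree about $K$. The levels depend only on the instance. If greedy rises far above them, it certifies that a small, fixed neighborhood contains many refused jobs. The sparsity lemma excludes this for all arrival orders at once.

**Corruptions.** Proposals come from a randomized ascending auction in which each sampled job influences only $O(\log^2m)$ price increases in expectation. As a result, $k$ corruptions push only $\mathrm{poly}(k,\log m)$ jobs through to the backup, whose ratio is logarithmic in its number of jobs.

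### 1.3 Related Work

**Load balancing with samples and predictions.** Argue et al. [AFGS22] treat restricted assignment with a clean sample. Faw, Singla and Wang [FSW26] study near-optimal allocation and generalized load balancing from few samples. By Theorem 1.2, near-optimality is impossible when jobs can be as large as the optimum. Our rule for turning prices into proposals comes from proportional allocation [AZM18, LLMV20, LX21], in the exponentiated form of Cohen and Panigrahi [CP23].

**Stochastic arrivals.** For random order, Im et al. [IKLPP24] proved bounds of $\Omega(\sqrt{\log m})$ and $O(\log m/\log\log m)$, and a recent preprint [RO27] obtains a matching $O(\sqrt{\log m})$. These are the closest results to ours. They rely on a random arrival order, whereas our adversary picks the order after seeing the sample. Our lower bound, like that of [IKLPP24], uses a tree of very large degree. For graph balancing with i.i.d. edges from a known graph, the ratio is $\Theta(\log\log m)$ [BPSS26].

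**Borrowed tools.** Averaging over subsamples is bagging [Bre96], and deriving generalization from stability follows [DFHPRR15]. The order-independence of our auction is the usual argument for ascending auctions [KC82]. The monotonicity of greedy is familiar from Ranking [KVV90]. Treating rare failures in a separate local phase goes back to Beck [Bec91] and was used for online rounding in [LLMV20, LX21].

## 2 Online Load Balancing in the $(p,k)$-Adversarially Robust Model

There are $m$ machines and a set $X$ of $n$ jobs. Job $j$ has size $s_{ij}\in(0,\infty]$ on machine $i$, and $\mathrm{OPT}$ is the optimal makespan of $X$.

A uniformly random set $S\subseteq X$ of size $pn$ is drawn. The adversary sees $S$ and replaces at most $k$ of its members by arbitrary jobs, producing $S'$. The algorithm receives $p$ and $S'$, and then flips its coins. The jobs of $R=X\setminus S$ arrive in arbitrary order, and each must be assigned irrevocably on arrival. In the analysis, inserted jobs count as distinct from all jobs of $X$.

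We use the algorithm of [AAFPW97], with its ratio expressed in terms of the number of jobs.

**Lemma 2.1 (Backup).** *There is a deterministic online algorithm, Backup, that is $O(\log(1+\min\{n',m\}))$-competitive on every sequence of $n'$ jobs. It needs no advance information.*

*Proof.* Given a guess $\gamma$, assign each job so as to minimize $\Psi=\sum_i((3/2)^{\mathrm{load}_i/\gamma}-1)$. Suppose $\gamma$ is at least the optimum. A job whose optimal machine is $i$ then increases $\Psi$ by at most $(3/2)^{\mathrm{load}_i/\gamma}s_{ij}/(2\gamma)$.

After $t$ jobs the optimum has used at most $\min\{t,m\}$ machines. Summing gives $\Psi\le\frac12(\Psi+\min\{t,m\})$, so $\Psi\le\min\{t,m\}$.

Start with $\gamma$ equal to the least size of the first job. Whenever the last inequality would fail, restart with $2\gamma$. The guess stays below twice the optimum, and each guess adds load $O(\gamma\log(1+\min\{n',m\}))$. ∎

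Let $L=\lceil\log m\rceil$ and $h=\lceil 7\log L\rceil$. Until Section 2.4 we make three assumptions.

- **(A1)** Each job is in $S$ independently with probability $p$. Any subset of $R$ may arrive.
- **(A2)** $\mathrm{OPT}\le 1$.
- **(A3)** $m$ exceeds a large absolute constant, and $pL\ge h^3$.

Call a pair $(i,j)$ *usable* if $s_{ij}\le\min\{1,\,m\min_{i'}s_{i'j}\}$. Then $X$ has a schedule of makespan at most 2 on usable pairs. Indeed, take an optimal schedule and move each job on an unusable pair to its fastest machine. The moved jobs have total size at most $m/m=1$. Everything except Backup uses only usable pairs.

### 2.1 The Algorithm

The parameters are
$$N=2^h,\qquad K=2^{\lceil\sqrt{hpL}\rceil},\qquad H=\lceil 8L/\log K\rceil,\qquad \delta=K^{-2h-2},$$
$$U=L(L+2),\qquad a=p/128,\qquad \Theta=1+\big(80+\ln(U/\delta)\big)/a .$$
Note that $N\ge L^7$ and $K\ge N^5$. The analysis also uses $\kappa=(k+1)L^4$.

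**The auction.** A vector $u\in\{0,\dots,U\}^m$ defines prices $\lambda_i=2^{u_i/L}$ and shares
$$x_{ij}(u)=\frac{(s_{ij}\lambda_i)^{-L}}{W_j(u)},\qquad W_j(u)=\sum_{i:\,(i,j)\text{ usable}}(s_{ij}\lambda_i)^{-L}.$$
Unusable pairs have share 0 and are omitted from all sums. A *slot* is a pair $(i,t)$ with $0\le t\le U$.

The auction on a job set $T$ draws an independent unit-rate Poisson process $\Pi_j^{i,t}$ for each job and slot. We write $\Pi(x)$ for the number of points in $[0,x]$. The *demand* on machine $i$ is
$$d_i(u)=\sum_{j\in T}s_{ij}\,\Pi_j^{i,u_i}\big(x_{ij}(u)\big).$$
Start at $u=0$. While some $i$ has $u_i<U$ and $d_i(u)>80$, *raise* the first such machine by adding 1 to $u_i$. The final vector is the *outcome*. It is *low* if every coordinate is below $U$.

**Size classes.** Sizes above $1/L$ form the *large* class, which has cap $\Theta$. Let $z_r=L^{2^r}$, and let $r^*$ be the least $r\ge0$ with $z_r\ge m$. The *small* classes are $(z_r^{-2},z_r^{-1}]$ for $0\le r<r^*$, together with $(0,z_{r^*}^{-1}]$. Each of these $O(h)$ classes has cap $240/a$.

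**Bins.** Let $X^+$ be the jobs with a large usable size. All their sizes exceed $1/(Lm)$. For each machine $i$ and each $0\le c\le 2L$, create a *bin* $v=(i,c)$ of *capacity* $b(v)=2^{c+2}$. It is an *option* of $j\in X^+$ if $(i,j)$ is usable and $2^{-c-1}<s_{ij}\le 2^{-c}$.

A bin is *narrow* if $b(v)\le N^2$ and *wide* otherwise. Each bin has $hH$ floors. A floor has $4b(v)$ seats if $v$ is narrow and $b(v)/N$ seats if $v$ is wide.

The algorithm is as follows.

1. **Offline.** Compute a fractional schedule of $S'$ with makespan at most 2 that leaves the least total fraction of jobs unassigned. Discard every job that is more than half unassigned, and call the remaining set $\hat S$.
2. **Online.** When job $j$ arrives:
   - **(a)** Keep each job of $\hat S$ independently with probability $1/2$, and run the auction on the kept jobs. Repeat with fresh randomness until the outcome $u$ is low. Draw a *proposal* $\sigma(j)=i$ with probability $x_{ij}(u)$. Machine $i$ accepts if its accepted load in the class of $s_{ij}$ stays within the cap.
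   - **(b)** If a large proposal is refused, $j$ ranks its options uniformly at random. It takes a free seat on the lowest possible floor among its options, breaking ties by its ranking and then by seat number. It runs on the machine of that bin.
   - **(c)** If $j$ is still unassigned, pass it to Backup.

Leaving out the inserted jobs is feasible in step 1, so at most $2k$ jobs are discarded. Hence
$$|S\setminus\hat S|\le 3k,\qquad |\hat S\setminus S|\le k,$$
and $\hat S$ has a fractional schedule of makespan at most 4.

### 2.2 Analysis

Phase (a) puts load at most $\Theta+O(h/p)=O((h\log K)/p)$ on a machine. One floor carries load at most 16 in a narrow bin and at most $4/N$ in a wide bin. A machine has at most $2h$ narrow bins, so phase (b) adds load $O(h^2H)$. The two phases together therefore always use load at most
$$\rho=O\big(h^{3/2}\sqrt{L/p}\big).$$
It remains to show that few jobs reach Backup.

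Imagine that proposals for all of $R$, and rankings for all of $X^+$, are drawn in advance. Let $J$ be the set of jobs in $R$ that make a large proposal to a machine whose large proposals have total size above $\Theta$. In every arrival order, the jobs that reach phase (b) lie in $J$.

**Lemma 2.2 (Sparsity).** *Suppose $k\le\sqrt m$.*

1. *With probability at least $1-m^{-2}$, in every arrival order at most $\kappa^3/2$ small proposals are refused.*
2. *For every fixed $\Gamma\subseteq X$ and $y\ge0$,*
$$\Pr\big[\,|J\cap\Gamma|>L^5(\delta|\Gamma|+\kappa+y)\,\big]\le 15e^{-y}.$$

We prove this in Section 2.3. To apply it, we build sets $\Gamma$ that do not depend on the sample. For a set $B$ of bins, write $b(B)$ for its total capacity.

**Lemma 2.3 (Levels).** *There are levels $\ell(v)\in\{0,\dots,H-1\}$, depending only on $X$, with the following properties. For $j\in X^+$, let $Q_j$ be the set of its options of least level.*

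1. *Every bin $v$ satisfies $\sum_{j:\,v\in Q_j}1/|Q_j|\le Kb(v)$.*
2. *For every set $B$ of bins, at most $2b(B)$ jobs have $Q_j\subseteq B$.*

*Proof.* Let $O_j$ be the set of options of $j$, and let $V_0$ be the set of all bins. Given $V_t$, put $X_t=\{j\in X^+:O_j\subseteq V_t\}$. The schedule of makespan 2 places at most $b(v)$ jobs in bin $v$, so $|X_t|\le b(V_t)$.

Start with $P=V_t$, and apply the following rules while either is possible.

- Remove a bin $v\in P$ with $\sum_{j\in X_t:\,v\in O_j}1/|O_j\cap P|>Kb(v)$.
- Remove a set $B\subseteq P$ for which more than $2b(B)$ jobs $j\in X_t$ have $\emptyset\ne O_j\cap P\subseteq B$.

The remaining bins get level $t$, and the removed bins form $V_{t+1}$. Both properties follow from termination, since each $Q_j$ lies within one level.

We bound the number of levels. Let $b_1$ and $b_2$ be the capacities removed by the two rules. A job contributes at most $1+\frac12+\dots+\frac1m\le L$ to all applications of the first rule, so $b_1\le Lb(V_t)/K$.

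The jobs counted in different applications of the second rule are distinct and lie in $X_{t+1}$. Hence $2b_2\le|X_{t+1}|\le b_1+b_2$, and
$$b(V_{t+1})\le 2b_1\le K^{-1/2}\,b(V_t).$$
Since $b(V_0)\le2^{3L+3}$, the set $V_H$ is empty. ∎

The *list* $\Lambda_j$ consists of the first $N$ bins of $Q_j$ in the ranking of $j$, or of all of $Q_j$ if it has fewer. A bin of $Q_j$ is listed with probability at most $N/|Q_j|$. By Lemma 2.3(1) and a Chernoff bound, with probability at least $1-m^{-2}$,
$$\text{every bin $v$ is in at most $2NKb(v)$ lists.}\tag{1}$$

Call two narrow bins adjacent if some list contains both. For each bin we define a set of jobs and a quota.

- If $v$ is narrow, $\Gamma_v$ is the set of jobs that list a narrow bin within distance $h$ of $v$, and $q_v=N$.
- If $v$ is wide, $\Gamma_v$ is the set of jobs that list $v$, and $q_v=b(v)/N$.

A set $J_0\subseteq X^+$ is *scattered* if $|J_0\cap\Gamma_v|<q_v$ for every bin $v$.

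**Lemma 2.4.** *If the input to phase (b) is scattered, then every job is seated, whatever the order.*

*Proof.* The *excess* $e(v)$ of a bin is its number of full floors minus $h\ell(v)$. We maintain three invariants.

- **(I1)** Every bin has $e(v)<h$. In particular it has a free seat.
- **(I2)** A job seated in $v$ when $e(v)\ge0$ lists $v$.
- **(I3)** If $j$ is seated in $v$ when $e(v)=f\ge1$, then $Q_j=\Lambda_j$ and all bins of $Q_j$ have excess at least $f$.

By (I2), a bin of positive excess holds a full floor of jobs that list it. Since the input is scattered, such a bin is narrow.

Suppose the invariants hold, and the next job $j$ is seated in a bin $v$ with $e(v)=f\ge0$. Every option of $j$ has at least $h\ell(v)+f$ full floors. By (I1), none has level below $\ell(v)$. So $v\in Q_j$, and every bin of $Q_j$ has excess at least $f$.

If $|\Lambda_j|<N$, then $\Lambda_j=Q_j$, which gives (I2) and (I3).

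Now let $|\Lambda_j|=N$. If all bins of $\Lambda_j$ had positive excess, they would be narrow and pairwise adjacent, and each would hold a job that lists it. These $N$ jobs would contradict scatteredness. Hence $f=0$, and some bin of $\Lambda_j$ has excess 0. The tie-breaking rule then gives $v\in\Lambda_j$.

To check (I1), suppose some bin $v$ has just reached excess $h$. Put $B_h=\{v\}$. For $f=h-1,\dots,1$, let $I_f$ be the jobs seated in bins of $B_{f+1}$ at excess exactly $f$, and let $B_f=\bigcup_{j\in I_f}Q_j$. By (I3), the bins of $B_f$ have excess at least $f$ and lie within distance $h-f$ of $v$. By Lemma 2.3(2),
$$4b(B_{f+1})=|I_f|\le 2b(B_f).$$
So $|I_1|=4b(B_2)\ge2^h=N$. But $I_1\subseteq\Gamma_v$, a contradiction. ∎

**Theorem 2.5.** *Assume (A1)–(A3) and $k\le\sqrt m$. With probability at least $1-1/m$, in every arrival order at most $\kappa^3$ jobs reach Backup.*

*Proof.* The rankings are independent of $J$. Fix rankings that satisfy (1).

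A narrow bin has at most $2KN^4<K^2$ neighbors, so $|\Gamma_v|\le K^{2h+2}=1/\delta$ for narrow $v$. For wide $v$ we have $|\Gamma_v|\le2N^2Kq_v$. As $q_v\ge L^7$, in both cases
$$L^5(\delta|\Gamma_v|+3L)\le q_v/2.$$

For each set $B$ of bins, apply Lemma 2.2(2) to $\Gamma_B=\bigcup_{v\in B}\Gamma_v$ with $y=3L(|B|+1)$. There are at most $m^2$ bins, so the failure probabilities sum to at most $15e^{-3L}(1+e^{-3L})^{m^2}\le m^{-2}$. Outside this event, every $B$ satisfies
$$|J\cap\Gamma_B|\le\tfrac12\sum_{v\in B}q_v+L^5(\kappa+3L).\tag{2}$$

Start with $J_0=J$ and $B=\emptyset$. While some $v$ has $|J_0\cap\Gamma_v|\ge q_v$, add $v$ to $B$ and delete $\Gamma_v$ from $J_0$. At the end $J_0$ is scattered. The deleted set $Z=J\cap\Gamma_B$ has at least $\sum_{v\in B}q_v$ jobs, so (2) gives $|Z|\le2L^5(\kappa+3L)\le\kappa^3/2$.

Now fix any arrival order. Compare phase (b) with a run on the same input with $Z$ removed. By Lemma 2.4, that smaller run seats everyone.

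Each job takes the first free seat in a fixed preference order. By induction, every seat occupied in the smaller run is occupied in the real run. Indeed, if $j$ takes a seat in the smaller run, then all seats it prefers are occupied in both runs. In the real run, that seat is therefore already occupied or is taken by $j$.

Thus at most $|Z|$ jobs leave phase (b) unseated. Lemma 2.2(1) accounts for the refused small proposals. ∎

### 2.3 Sparsity Lemma

**Properties of the auction.** For the analysis, we allow some slots to be *closed* or *frozen*. Machine $i$ is *raisable* at $u$ if $u_i<U$, the slot $(i,u_i)$ is not frozen, and either this slot is closed or $d_i(u)>80$. A vector is *stable* if no machine is raisable.

If $u\le u'$ and $u_i=u_i'$, then $x_{ij}(u)\le x_{ij}(u')$, and so $d_i(u)\le d_i(u')$. Consequently, legal raises starting from 0 stay coordinatewise below every stable vector. This gives:

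> **(★)** For fixed Poisson processes, every sequence of legal raises from 0 that ends at a stable vector ends at the outcome.

**Lemma 2.6.** *Run the auction, without closed or frozen slots, on a set $T$ of fractional makespan at most 4.*

1. *The outcome is low with probability at least $1/2$.*
2. *For each $j\in T$, the expected number of raises at which $j$ contributes to the raised machine's demand is at most $2U$.*

*Proof.* Let $\hat x_j^{i,t}$ be the share $x_{ij}(u)$ at the last moment with $u_i=t$, or 0 if that slot is never visited. While $u_i=t$, this share only grows. The auction thus reveals $\Pi_j^{i,t}$ on a growing interval whose next endpoint is determined by what has already been revealed. Hence
$$\mathbb E\,\Pi_j^{i,t}(\hat x_j^{i,t})=\mathbb E\,\hat x_j^{i,t}.\tag{3}$$

A raise of $i$ multiplies $W_j$ by $1-x_{ij}/2$, and $W_j$ falls by a factor of at most $2^U$ overall. The final shares sum to 1. So $\sum_{i,t}\hat x_j^{i,t}\le2U\ln2+1\le2U$. With (3), this proves part 2.

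For part 1, put $c_j=W_j^{-1/L}\le\min_is_{ij}\lambda_i$, and let a star denote final values. We have
$$s_{ij}\lambda_ix_{ij}=c_jx_{ij}^{1-1/L}\le4c_j(x_{ij}+m^{-2}).$$
A raise of $i$ increases $c_j$ by at least $c_jx_{ij}/(2L)$, and there are at most $m^2$ slots. Therefore
$$\sum_{i,t}s_{ij}2^{t/L}\hat x_j^{i,t}\le4c_j^*(2L+1+1)\le10Lc_j^*.$$
A raise of $i$ increases $\lambda_i$ by at most $\lambda_i/L\le\lambda_id_i(u)/(80L)$. Using (3) and then the fractional schedule,
$$\mathbb E\sum_i\lambda_i^*\le m+\frac18\,\mathbb E\sum_{j\in T}c_j^*\le m+\frac12\,\mathbb E\sum_i\lambda_i^*.$$
So the expected total price is at most $2m$. A machine with $u_i=U$ has price at least $4m$, and Markov's inequality finishes the proof. ∎

**Removing the corruptions.** Given $S$ and $\hat S$, write $\overline f$ for the mean of a function $f(u)$ under the law of the low outcome used in phase (a).

A *reference run* uses the true sample. It keeps each job of $S$ with probability $1/2$, closes each slot $(i,t)$ with $t<U$ with probability $1/(mU)$, and runs the auction once. All these choices are independent. Denote its job set by $T^\circ$ and its outcome by $u^\circ$.

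**Lemma 2.7.** *Fix $S$ and $\hat S$. Every function $f\ge0$ satisfies $e^{\overline f/2}\le e^\kappa\,\mathbb E\,e^{f(u^\circ)}$.*

*Proof.* Let $u'$ be the outcome of a single attempt in phase (a), on the job set $T$. By Lemma 2.6(1), $\overline f\le2\,\mathbb Ef(u')$.

Let $\Phi$ be the set of slots that were raised while an inserted job contributed to their demand. By Lemma 2.6(2), $\mathbb E|\Phi|\le2kU$.

Let $u[\Psi]$ denote the outcome on $T\cap S$, with the same Poisson processes, when the slots in $\Psi$ are closed. With $\Phi$ closed, the raises leading to $u'$ remain legal and $u'$ remains stable. So $u'=u[\Phi]$ by (★).

Let $\pi$ be the law of the closed set in a reference run. Then $\pi(\Phi)\ge\frac14(mU)^{-|\Phi|}$, and
$$f(u')\le\ln\frac1{\pi(\Phi)}+\ln\sum_\Psi\pi(\Psi)e^{f(u[\Psi])}.$$
The set $T\cap S$ is distributed as $T^\circ$ conditioned on avoiding $S\setminus\hat S$, an event of probability at least $2^{-3k}$. Taking expectations and applying Jensen's inequality,
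$$\mathbb Ef(u')\le\ln4+2kU\ln(mU)+3k\ln2+\ln\mathbb Ee^{f(u^\circ)}.$$
The first three terms sum to at most $\kappa$. ∎

**From the sample to the input.** For $\beta\in\mathbb R_{\ge0}^m$ and a low vector $u$, define
$$\phi_j^\beta(u)=\sum_ix_{ij}(u)\min\{1,\beta_is_{ij}\}\in[0,1].$$
Set $\phi_j^\beta(u)=0$ if $u$ is not low. Put $M_\beta=2U^{|\mathrm{supp}\,\beta|}e^{80\|\beta\|_1}$.

**Lemma 2.8.** *Fix $Y\subseteq X$ and a set of closed slots. Let $T$ consist of a fixed set of jobs outside $Y$, together with each job of $Y$ independently with probability $q$. The outcome $u$ on $T$ satisfies*
$$\mathbb E\exp\Big(\frac q8\sum_{j\in Y}\phi_j^\beta(u)\Big)\le M_\beta.$$

*Proof.* Let $B=\mathrm{supp}\,\beta$, and fix $t\in\{0,\dots,U-1\}^B$. Let $w$ be the outcome when the slots $(i,t_i)$, $i\in B$, are frozen. It does not depend on the Poisson processes of those slots. For $i\in B$, put
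$$Z_i=\sum_{j\in T\cap Y}s_{ij}\,\Pi_j^{i,t_i}(x_{ij}(w)).$$
The Poisson Laplace transform and the inequality $1-e^{-z}\ge\frac12\min\{1,z\}$ give
$$\mathbb E\big[e^{-\sum_i\beta_iZ_i}\mid T,w\big]\le\prod_{j\in T\cap Y}e^{-\phi_j^\beta(w)/2}.$$

Adding a job $j$ to $T$ keeps all raises legal. It also keeps $w$ stable if $j$ contributes to no demand at $w$, which has probability $\exp(-\sum_ix_{ij}(w))=1/e$. By (★), adding $j$ lowers the probability of any given outcome by a factor of at most $e$.

By Bayes' rule, conditioned on $w$ and on which other jobs are in $T$, each $j\in Y$ is in $T$ with probability at least $q/e$. Exposing the jobs one at a time gives
$$\mathbb E\big[e^{-\sum_i\beta_iZ_i}\mid w\big]\le\prod_{j\in Y}\Big(1-\frac qe\big(1-e^{-\phi_j^\beta(w)/2}\big)\Big)\le\exp\Big(-\frac q8\sum_{j\in Y}\phi_j^\beta(w)\Big).$$

If $u$ agrees with $t$ on $B$, then $u=w$ by (★), and $Z_i\le80$ for all $i\in B$. So this event contributes at most
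$$\mathbb E\exp\Big(\frac q8\sum_{j\in Y}\phi_j^\beta(w)+\sum_{i\in B}\beta_i(80-Z_i)\Big)\le e^{80\|\beta\|_1}$$
to the expectation in the lemma. Sum over the $U^{|B|}$ choices of $t$, and add 1 for outcomes that are not low. ∎

Define fractional and integral loads by
$$G_\beta(u)=\sum_{j\in R}\phi_j^\beta(u),\qquad G_\beta(\sigma)=\sum_{j\in R}\min\{1,\beta_{\sigma(j)}s_{\sigma(j)j}\}.$$
Let $(T^\bullet,u^\bullet)$ be a second reference run, independent of everything else given $S$. The next lemma is the reason for subsampling: the load bounds survive conditioning on an entire outcome.

**Lemma 2.9.** *We have*
$$\mathbb E[e^{4aG_\beta(u^\circ)}\mid u^\bullet]\le M_\beta\qquad\text{and}\qquad\mathbb E[e^{aG_\beta(\sigma)}\mid u^\bullet]\le e^\kappa M_\beta.$$

*Proof.* Condition on $T^\bullet$, $u^\bullet$, $T^\circ\cap T^\bullet$, and the closed slots of the first reference run. Each job of $Y=X\setminus T^\bullet$ is then in $S$ independently with probability $\frac{p/2}{1-p/2}$. So it is in $T^\circ$ independently with probability at least $p/4$. Since $R\subseteq Y$ and $4a=p/32$, Lemma 2.8 gives the first bound.

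Given $S$ and $\hat S$, the variable $G_\beta(\sigma)$ is a sum of independent terms in $[0,1]$ with mean $\overline{G_\beta}$. By Lemma 2.7,
$$\mathbb E[e^{aG_\beta(\sigma)}\mid S,\hat S]\le e^{2a\overline{G_\beta}}\le e^\kappa\,\mathbb E[e^{4aG_\beta(u^\circ)}\mid S].$$
Taking expectations given $u^\bullet$ yields the second bound. ∎

*Proof of Lemma 2.2.* For $z\ge L$, let $g_i^z$ be $G_\beta$ for the vector $\beta$ that equals $z$ at $i$ and 0 elsewhere. Let $\Xi^z=\sum_i(g_i^z-160z/a)_+$. Both can be evaluated at a vector $u$ or at $\sigma$.

We have $\Xi^z=\max_B\,(G_{z\mathbf 1_B}-160z|B|/a)$, where $B$ ranges over sets of machines. Bound the exponential of this maximum by a sum over $B$, and apply Lemma 2.9. Since $Ue^{-80z}\le1/m$, we get $\mathbb Ee^{a\Xi^z(\sigma)}\le2e^\kappa(1+1/m)^m$. Likewise $\mathbb Ee^{4a\Xi^z(u^\circ)}\le6$. With Lemma 2.7, this gives
$$\mathbb Ee^{a\Xi^z(\sigma)}\le6e^\kappa,\qquad\mathbb Ee^{a\overline{\Xi^z}}\le6e^\kappa.\tag{4}$$

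*Part 1.* By (4), with probability at least $1-m^{-2}$ we have $\Xi^{z_r}(\sigma)\le2\kappa/a$ for all $r\le r^*$. Suppose machine $i$ refuses a proposal in class $r$, and write $z=z_r$. Then $g_i^z(\sigma)>240z/a$, so $i$ contributes at least $g_i^z(\sigma)/3>80z/a$ to $\Xi^z(\sigma)$.

It follows that $z<\kappa<m$, and hence $r<r^*$. Each proposal to $i$ in this class therefore adds at least $1/z$ to $g_i^z(\sigma)$. So the class has at most $3z\,\Xi^z(\sigma)\le6\kappa^2/a$ refusals over all machines. The total over the $O(h)$ classes is at most $\kappa^3/2$.

*Part 2.* Put $\Delta=\delta|\Gamma|+\kappa+y$ and $\tau=160L/a$. Let $A$ be the set of machines whose large proposals have total size at least $\Theta-1$. Lemma 2.9 with $\beta=\mathbf 1_B$, and the choice of $\Theta$, show that every set $B$ of machines satisfies
$$\Pr[B\subseteq A\mid u^\bullet]\le2e^\kappa\delta^{|B|}.\tag{5}$$

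We first bound the fractional mass that $\Gamma$ sends to $A$. Let $w_i(u)=\sum_{j\in\Gamma}x_{ij}(u)$ and $f(u)=\sum_{i\in A}\min\{1,w_i(u)\}$. Given $S$, $\hat S$ and $\sigma$, this is a fixed function, so Lemma 2.7 applies to it. Using $e^{\min\{1,w\}}\le1+2w$, expanding the product, and applying (5),
$$\mathbb Ee^{\overline f/2}\le e^\kappa\,\mathbb E\prod_{i\in A}\big(1+2w_i(u^\bullet)\big)\le2e^{2\kappa}\,\mathbb E\prod_i\big(1+2\delta w_i(u^\bullet)\big)\le2e^{2\kappa+2\delta|\Gamma|}.$$
By this bound and (4), except with probability $14e^{-y}$,
$$\overline f\le4\Delta,\qquad\overline{\Xi^L}\le\Delta/a,\qquad\Xi^L(\sigma)\le\Delta/a.\tag{6}$$

For low $u$, let $n_i(u)$ be the sum of $x_{ij}(u)$ over the jobs $j\in\Gamma\cap R$ with $s_{ij}$ large. Then
$$n_i(u)\le\min\{w_i(u),g_i^L(u)\}\le\tau\min\{1,w_i(u)\}+(g_i^L(u)-\tau)_+.$$
So under (6), the quantity $\mu=\sum_{i\in A}\overline{n_i}$ is at most $\tau\overline f+\overline{\Xi^L}\le5\tau\Delta$.

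We now pass to the actual proposals. Given $S$ and $\hat S$, expose the proposals of $R\setminus\Gamma$, and then those of $R\cap\Gamma$ in a fixed order. Let $\nu$ count the jobs of $R\cap\Gamma$ that make a large proposal to a machine whose earlier large proposals total at least $\Theta-1$.

Such machines lie in $A$, so the conditional probabilities of the counted events sum to at most $\mu$. The exponential supermartingale gives $\mathbb Ee^{\nu-2\mu}\le1$. Thus $\nu\le2\mu+y$ except with probability $e^{-y}$.

Consider a machine that receives a proposal from $J\cap\Gamma$. Its large proposals total more than $\Theta$, and each has size at most 1. So the last one exposed is counted by $\nu$. There are therefore at most $\nu$ such machines, and machine $i$ has at most $g_i^L(\sigma)$ large proposals. Hence
$$|J\cap\Gamma|\le\tau\nu+\Xi^L(\sigma)\le12\tau^2\Delta\le L^5\Delta,$$
where the last step uses $\tau=O(L/p)=O(L^2)$. ∎

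### 2.4 Removing the Assumptions

*Proof of Theorem 1.1.* If $m$ is bounded or $pL<2h^3$, Backup alone achieves the claimed ratio. So we may assume that (A3) holds for both $p$ and $p/2$.

*Unknown optimum.* We work in epochs with a guess $g$ that is a power of two. The first guess is the largest one not exceeding the least size of the first online job. In each epoch we scale sizes by $1/g$ and run the algorithm afresh. The epoch ends when a job has no usable pair, or when Backup's load would exceed $\rho g$. We then double $g$ and hand that job to the next epoch. The makespan is $O(\rho)$ times the last guess.

By Lemma 2.1, an epoch cannot end once $g\ge\mathrm{OPT}$ and $\rho g\ge cL\cdot\mathrm{OPT}$, for a suitable constant $c$. Since $\rho=O(L)$, the makespan is always $O(L)\cdot\mathrm{OPT}$. This settles the case $k>\sqrt m$.

Otherwise, let $g^*$ be the least power of two with $g^*\ge\mathrm{OPT}$ and $\rho g^*\ge c\log\kappa\cdot\mathrm{OPT}$, where $c$ is a large enough constant. This value is not random, and Theorem 2.5 covers all subsets of $R$ in all orders. So with probability at least $1-1/m$, the guess never passes $g^*$. The expected makespan is
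$$O(\rho+\log\kappa)\cdot\mathrm{OPT}=O(\rho+\log(k+1))\cdot\mathrm{OPT}.$$

*Samples of fixed size.* If $|S'|\le L^2$, then $n\le L^3$ and Backup alone is $O(h)$-competitive. Otherwise, draw $b\sim\mathrm{Bin}(n,p/2)$ and keep $\min\{b,pn\}$ uniformly random entries of $S'$.

We have $b\le pn$ except with probability $e^{-pn/6}\le1/m$. Outside this event, the original jobs behind the kept entries can be coupled to equal an independent sample of rate $p/2$. At most $k$ of them are corrupted, and all online jobs lie outside this sample. So (A1) holds with $p/2$ in place of $p$. The failure event adds only $O(L/m)\cdot\mathrm{OPT}$ to the expected makespan. ∎

*Proof of Corollary 1.3.* We use the splitting argument of [GGPS25]. For each index $t$, a fair coin sends the sampled job to one of two instances and the real job to the other. Each instance has law $D_1\times\dots\times D_n$. Given its jobs, it satisfies (A1) with $p=1/2$. Run the algorithm separately on the two instances and add the loads. ∎

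## 3 Lower Bounds

We prove the two terms of Theorem 1.2 separately. Both constructions use unit jobs with two eligible machines each, and both have $\mathrm{OPT}=1$.

We may assume independent sampling. To see this, add $n'$ identical padding jobs of size $1/n'$ on a spare machine, arriving last. As $n'\to\infty$, the fixed-size sample restricted to the other jobs converges in total variation to an independent sample.

**Lemma 3.1.** *Let $r\ge1$, $q=(1-p)^r$ and $D=\lceil4r/q\rceil$. There is a random instance on at most $D^{r+1}$ machines on which every algorithm has expected makespan $\Omega(r)$, even with $k=0$.*

*Proof.* A *tournament* is a complete $D$-ary tree of height $r$ with a machine at each node. Each internal node picks a uniformly random child as its winner. Following winners down from a node $y$ leads to a leaf, the *representative* of $y$. The representative of the root is the *champion*.

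For each node $y$ with parent $z$, there is a job $j_y$ that can run on $z$ or on the representative of $y$. It arrives in round $t$, where $t$ is the height of $z$. The order within a round is fixed. Assigning $j_y$ to $z$ if $y$ is the winner, and to the representative otherwise, gives makespan 1.

The champion is eligible for one job in each round. Call the tournament *dark* if none of these $r$ jobs is sampled, which has probability $q$. Call $j_y$ *saved* if it is among the first $r$ jobs that the algorithm assigns to the parent of $y$.

The instance consists of $\lceil1/q\rceil$ independent tournaments. Fix one of them and a round $t$. Let $z$ be the node of height $t$ on the champion's path. Condition on the algorithm's coins, the other tournaments, the set of nodes whose jobs are sampled, and all winners except that of $z$.

The winner of $z$ is still uniform, and it affects only the jobs $j_y$ for which $y$ is $z$ or an ancestor of $z$. If one of these jobs is sampled, the tournament is not dark. Otherwise, the algorithm's decisions through round $t$ do not depend on this winner. Hence
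$$\Pr[\text{the tournament is dark and the champion's round-$t$ job is saved}]\le r/D\le q/4.$$

So, conditioned on darkness and on the other tournaments, at most $r/4$ of the champion's jobs are saved in expectation. With probability at least $1/2$, at least $r/2$ of them are not saved. In that case either the champion has load at least $r/2$, or some internal node has load above $r$.

Some tournament is dark with probability at least $1-1/e$. Applying the conditional bound to the first dark tournament proves the lemma. ∎

Since $\ln D\le\ln(5r)+2pr$, we may take $r=\Theta(\min\{\sqrt{(\log m)/p},\ \log m/\log\log m\})$. This gives the first term of Theorem 1.2.

For the second term, we hide a worst-case instance, as in [HKLNP26]. Let $r=\lfloor\log\min\{k+1,m-1\}\rfloor$. Hold a binary knockout competition on $2^r$ machines with uniformly random winners. Each match is a job eligible on its two players, and the matches arrive round by round. Assigning each job to its loser gives makespan 1.

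There are at most $k$ such jobs, so the adversary can replace every sampled one by padding. Each of the champion's $r$ jobs arrives with probability $1-p$. Given what the algorithm has seen, the two players of that match are equally likely to be the champion. So the champion's expected load is $r(1-p)/2\ge r/4$. This completes the proof of Theorem 1.2.

## 4 Closing Remarks

We determined the competitive ratio of load balancing on unrelated machines in the $(p,k)$-robust OAS model, up to a factor of $O((\log\log m)^{3/2})$. Our loss comes from three factors of $\log\log m$ in phase (b): the number of narrow bins, the number of floors per level, and the radius of the neighborhoods. The random-order bound has no such loss [RO27]. It remains open whether an adversarial order forces one.

Lemmas 2.6–2.9 mainly use two properties of the auction: it is monotone, and each sampled job has bounded influence. It would be interesting to find price processes with these properties for other min-max problems.
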